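# A One-Step Proof of the Welfare Bound for Rankings in Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

On a two-sided platform, the value of a ranking shown to one candidate depends on where the other candidates apply. Su and Joachims handle this dependence through a lower bound on the expected number of matches, valid when candidates act independently and the examination function is convex. Their proof identifies the distribution of an applicant's rank, computes its mean, and applies Jensen's inequality. We prove the same theorem, under the same assumptions, directly from the definition of convexity. The bound is exact when all applications are certain, and it is convex in each application probability separately. The same observation shows that, for convex examination functions and without side constraints, deterministic rankings maximize the bound.

## 1 Introduction

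Online platforms direct their users' attention through rankings. When the ranked items are in unlimited supply, the Probability Ranking Principle [4] recommends sorting them by relevance. In a job market this advice can fail. If every candidate is sent to the same employer, most applications end up too far down that employer's list to be read.

Su and Joachims [6] model this effect by a process in which candidates apply and employers then reply. Their main theorem [6, Theorem 3] bounds the expected number of matches from below by an explicit function of the rankings. They reach it through two lemmas. The first identifies an applicant's rank as a shifted Poisson binomial variable, and the second applies Jensen's inequality to that variable. The distributional lemma and the bound reappear in the work of Su, Bayoumi and Joachims [5, Lemma 3 and Theorem 4], and later papers use the bound as a benchmark objective [7, 8]. We know of no other proof in this literature.

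Our contribution is a proof that needs neither lemma. We regard the bound as a function of the application probabilities and observe that no probability occurs twice in any of its terms. Replacing a probability by a coin flip therefore cannot lower the function on average. Once every coin has been flipped, the function equals the expected number of replies.

The device of moving to the corners of a cube one coordinate at a time is classical. It underlies the Edmundson–Madansky inequality [3], and a related idea drives pipage rounding [1]. What we add is the observation that it applies to this objective and gives the whole theorem. No result from these papers is assumed.

## 2 Problem Formulation

We use the model of [6]. There are finite sets $\mathcal C$ of candidates and $\mathcal J$ of employers, with preferences $r(c,j),r(j,c)\in[0,1]$. An examination function $v:[1,\infty)\to[0,\infty)$ describes the attention paid to each position. It is scaled so that the application and reply probabilities below are at most one.

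Candidates move first. Candidate $c$ sees a random ranking of the employers and applies to the employer $j$ in position $i$ with probability $r(c,j)v(i)$. Let $P^c$ be the doubly stochastic matrix whose $(j,i)$ entry is the probability that $j$ is shown in position $i$. Write $\mathbf P_{\mathcal C}=\{P^c\}_{c\in\mathcal C}$ for the ranking policy and $\mathbf v=(v(1),\dots,v(|\mathcal J|))^T$. Then $c$ applies to $j$ with probability

$$P_{c,j}=r(c,j)\,e_j^TP^c\mathbf v. \tag{1}$$

Different candidates draw their rankings and act independently. This is part of the original model, where it underlies [6, Lemma 1].

Employers move second. Employer $j$ orders all candidates by decreasing $r(j,c)$, with ties broken in a fixed way. Let $\Sigma_j(c)$ be the set of candidates strictly ahead of $c$ in this order. The employer sees only its set of applicants $\mathcal C_j$. Given $\mathcal C_j=A$, it replies to $c\in A$ with probability

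$$r(j,c)\,v\big(1+|A\cap\Sigma_j(c)|\big). \tag{2}$$

Each reply is a match. The social welfare $\mathbf{SW}(\mathbf P_{\mathcal C})$ is the expected total number of matches.

## 3 Rankings in two-sided markets

We first prove the lower bound, and then turn to the rankings that do badly and well under it.

**Theorem 1** (Su and Joachims [6, Theorem 3]). *In the model of Section 2, if $v$ is convex, then every ranking policy satisfies*

$$\mathbf{SW}(\mathbf P_{\mathcal C})\ \ge\ \mathbf{SW}_{lower}(\mathbf P_{\mathcal C}):=\sum_{c\in\mathcal C}\sum_{j\in\mathcal J} r(c,j)\,r(j,c)\,v\Big(1+\sum_{k\in\Sigma_j(c)}P_{k,j}\Big)\,e_j^TP^c\mathbf v .$$

*Proof.* For an employer $j$ and $x\in[0,1]^{\mathcal C}$, put

$$f_j(x)=\sum_{c\in\mathcal C} r(j,c)\,x_c\,v\Big(1+\sum_{k\in\Sigma_j(c)}x_k\Big).$$

Since $c\notin\Sigma_j(c)$, the term indexed by $c$ is linear in $x_c$. Since $r(j,c)x_c\ge0$, it is convex in every other variable. Hence, in each coordinate,

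$$f_j(\dots,t,\dots)\le t\,f_j(\dots,1,\dots)+(1-t)\,f_j(\dots,0,\dots).$$

Apply this to the coordinates of $(P_{c,j})_{c\in\mathcal C}$ in turn. By independence, the weights that lead to the indicator vector $\mathbf 1_A$ multiply to $\mathbb P(\mathcal C_j=A)$, so

$$f_j\big((P_{c,j})_{c\in\mathcal C}\big)\le\sum_{A\subseteq\mathcal C}\mathbb P(\mathcal C_j=A)\,f_j(\mathbf 1_A).$$

Summed over $j$, the left side is $\mathbf{SW}_{lower}$ by (1), and the right side is $\mathbf{SW}$ by (2). □

**Comparison with the earlier proof.** The argument in [6] is already short, and the saving here is in the number of ingredients. That argument (i) describes the rank of $c$ conditional on $c$ having applied, (ii) computes its mean, and (iii) invokes Jensen's inequality. One can trim it by dropping the explicit Poisson binomial formula and using linearity of expectation, but the conditioning, the mean and Jensen's inequality all remain. The finite Jensen inequality is itself obtained by iterating the two-point definition of convexity. The proof above performs such an iteration directly on the objective, and steps (i) and (ii) are then unnecessary.

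**Sub-optimality of the naive ranking.** The naive policy $\mathbf P^{naive}_{\mathcal C}$ sorts each candidate's list by $r(c,j)$. The other theorem of Su and Joachims [6, Theorem 4] gives markets of size $n$ in which this policy loses at least order $\sqrt n$ in $\mathbf{SW}_{lower}$. A linear loss in $\mathbf{SW}$ was later shown in [5, Theorem 2], by making one employer slightly more attractive than the rest. For completeness, the Appendix uses that idea to obtain both statements from one example.

**Theorem 2.** *For every $n\ge2$ and $\epsilon\in(0,1)$, there is a market with $|\mathcal C|=|\mathcal J|=n$ and convex $v$ in which some policy exceeds $\mathbf P^{naive}_{\mathcal C}$ by at least $(1-\epsilon)(n-1)$, in both $\mathbf{SW}_{lower}$ and $\mathbf{SW}$.*

**Optimizing the bound.** In [5, 6] the bound is optimized over doubly stochastic matrices. Decomposing these matrices into rankings has been identified as a practical obstacle [7, 8]. The convexity used in Theorem 1 lets us avoid the decomposition when there are no side constraints. The step of sorting by partial derivatives is familiar from Frank–Wolfe methods for rankings [2].

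**Corollary 3.** *If $v$ is convex, then for every policy $\mathbf P_{\mathcal C}$ there is a deterministic policy $\mathbf D_{\mathcal C}$ with*

$$\mathbf{SW}(\mathbf D_{\mathcal C})\ge\mathbf{SW}_{lower}(\mathbf D_{\mathcal C})\ge\mathbf{SW}_{lower}(\mathbf P_{\mathcal C}).$$

*If $v$ is also differentiable and nonincreasing, such a policy can be found by computing $|\mathcal J|$ partial derivatives and sorting once for each candidate.*

*Proof.* The first inequality is Theorem 1. For the second, it suffices to make one candidate $c$ deterministic without lowering the bound, and then repeat for the others.

With the other candidates' policies fixed, the proof of Theorem 1 shows that $\mathbf{SW}_{lower}=\sum_j\varphi_j(P_{c,j})$, where each $\varphi_j$ is convex. The vector $(P_{c,j})_j$ is a convex combination of the corresponding vectors for deterministic rankings. One of these rankings therefore does at least as well.

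Under the additional assumptions, let $g_j=\varphi_j'(P_{c,j})$ and rank the employers by decreasing $r(c,j)g_j$. Call the resulting application probabilities $Q_j$. This ranking maximizes $\sum_j g_j\,r(c,j)\,v(\operatorname{rank}(j))$, because swapping a pair that is out of order cannot decrease the sum. Its value is thus at least the average value under $c$'s original policy, which is $\sum_jg_jP_{c,j}$. By convexity,

$$\sum_j\big(\varphi_j(Q_j)-\varphi_j(P_{c,j})\big)\ge\sum_jg_j\,(Q_j-P_{c,j})\ge0. \qquad\square$$

## 4 Social Welfare vs. Individual Utility

The proof of Theorem 1 applies to each term of $f_j$ on its own. For convex $v$ it gives

$$\mathbb P(c\text{ and }j\text{ match})\ge r(j,c)\,P_{c,j}\,v\Big(1+\sum_{k\in\Sigma_j(c)}P_{k,j}\Big).$$

Summing over $j$ bounds a candidate's expected number of matches, and summing over $c$ bounds an employer's. The individual guarantees supplied by the original argument are therefore retained.

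Corollary 3 concerns only the total. Its rounding may hurt a particular candidate, and we do not claim that it preserves the constraints on individual utility in [6, Section 4].

## 5 Discussion and Future work

For independent candidates and a convex examination function, the welfare bound follows from its convexity in each application probability. The same property explains why randomized rankings are not needed to maximize it in the absence of side constraints. The rounding in Corollary 3 does not by itself find a global maximum. A natural next question is how much randomization is needed once individual utilities are constrained.

## 6 Appendix

**Proof of Theorem 2.** Take the convex function $v(x)=\max\{2-x,0\}$, so that everyone reads only the first entry of a list. Label the candidates $c_1,\dots,c_n$ and the employers $j_1,\dots,j_n$. Set $r(j,c)=1$ for all pairs. For every candidate $c$, set $r(c,j_1)=1$ and $r(c,j_i)=1-\epsilon$ for $i\ge2$.

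Under the naive policy, every candidate applies to $j_1$ with certainty and to no one else. Both objectives equal $v(1)+\dots+v(n)=1$.

Now place $j_i$ first in the list of $c_i$, for each $i$. Every employer then has just one possible applicant, who receives a reply whenever she applies. Both objectives equal $\sum_i r(c_i,j_i)=1+(1-\epsilon)(n-1)$. □
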